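# Non-Lipschitz Subdifferential Calculus, Superreflexivity and Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous mappings $F$ from an Asplund space $X$ into $\mathbb R^n$, we ask when the chain rule, the regularity criterion and the multiplier rule can be written using only Fréchet subgradients of the Lagrangians $\langle\lambda,F\rangle$, taken at nearby points and multipliers. The answer depends on the modulus of continuity $\omega$ of $F$, where $\omega^2$ is assumed concave, and on the geometry of $X$. The rules hold in all Asplund spaces if and only if $\liminf_{r\to0}\omega(r)/\sqrt{r\log\log(1/r)}=0$. They hold for the modulus $\sqrt r\,\log\log(1/r)$ if and only if $X$ is superreflexive. If $X$ is infinite dimensional, the critical exponent on the scale $\sqrt r\,\log^\gamma(1/r)$ is $\gamma=1/(2q_X)$, where $q_X$ is the infimum of the power types of the uniformly convex renormings of $X$.

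*Mathematics Subject Classification.* 49J52, 46B20, 90C30, 60G44.

*Key words and phrases.* Fréchet subdifferential, scalarization, multiplier rule, Asplund space, superreflexive space, martingale.

## 1. Introduction

Let $F=(f_1,\dots,f_n)$ be a continuous mapping from an Asplund space $X$ into $\mathbb R^n$, and consider its Lagrangians
$$\langle\lambda,F\rangle=\lambda_1f_1+\dots+\lambda_nf_n,\qquad\lambda\in\mathbb R^n .$$
When $F$ is Lipschitz, the subgradients of these functions describe all normals to the graph of $F$. This is the scalarization formula ([17], [18]). It gives the chain rule and the multiplier rule their classical form.

Ngai and Théra [19, Proposition 2.2] proved that for $n=1$ the formula needs only continuity. For $n\ge2$ they treat the components one at a time. Their chain rule then requires normal compactness and a qualification condition. Their multiplier rule, like the earlier one of Borwein, Treiman and Zhu [5], contains a degenerate alternative. Later non-Lipschitz optimality conditions likewise keep the data separate or use normals to graphs; see [10], [14]. Ngai and Théra also showed that their intersection formula characterizes Asplund spaces [19, Theorem 3.8].

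Our aim is to decide how much continuity the scalarization formula needs when $n\ge2$. The answer turns out to measure the uniform convexity of $X$. For moduli of continuity $\omega$ with concave square, we prove the following.

- The formula and the resulting rules hold in every Asplund space exactly when $\liminf_{r\to0}\omega(r)/\sqrt{r\log\log(1/r)}=0$ (Theorem 6.1).
- In a given Asplund space, they hold for some $\omega$ with $\omega(r)/\sqrt{r\log\log(1/r)}\to\infty$ exactly when the space is superreflexive (Theorem 6.2).
- In an infinite dimensional Asplund space $X$, they hold for $\omega(r)=\sqrt r\log^\gamma(1/r)$ when $0\le\gamma<1/(2q_X)$ and fail when $\gamma>1/(2q_X)$ (Theorem 6.3). Here $q_X$ is the infimum of the power types of the moduli of convexity of equivalent norms.

Thus a first order optimality condition for problems with one equality constraint distinguishes $L^3$ from $L^4$. To our knowledge, no dependence of this kind has been observed in subdifferential calculus. The closest results come from metric geometry: Bourgain's characterization of superreflexivity by trees [6], and the characterization of power type convexity by Markov chains due to Lee, Naor and Peres [15] and Mendel and Naor [16]. We use ideas from these works and indicate where.

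Section 2 fixes the notation and states the four rules under study. In Section 3 we prove the scalarization formula by turning its failure into a martingale. Section 4 derives the calculus rules and the optimality conditions. Section 5 constructs the counterexamples, and the last section collects the characterizations.

## 2. Basic definitions and representations

Let $X$ be a real Banach space with closed unit ball $B_X$. We write $B(x,r)$ for closed balls, $d_K$ for the distance to a set $K$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes constants that may change from line to line.

As in [19], $\partial^F$ and $N^F$ are the Fréchet subdifferential and normal cone, and $\hat\partial$, $\hat N$ are their sequential weak* limits. The *slope* of a function $f$ on a metric space is
$$|\nabla f|(x):=\limsup_{u\to x}\frac{(f(x)-f(u))_+}{d(u,x)} .$$
Every $x^*\in\partial^Ff(x)$ satisfies $\|x^*\|\ge|\nabla f|(x)$. Conversely, let $X$ be Asplund, $f$ continuous and $|\nabla f|(x)<a$. Then the fuzzy sum rule [8] gives points $u$ arbitrarily near $x$ and $u^*\in\partial^Ff(u)$ with $\|u^*\|<a$.

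For a continuous $F:X\to\mathbb R^n$ and $\lambda\in\mathbb R^n$, set
$$\partial^LF(\bar x;\lambda):=\Big\{x^*:\ \exists\,x_k\to\bar x,\ \lambda^k\to\lambda,\ x_k^*\xrightarrow{w^*}x^*\ \text{ with }\ x_k^*\in\partial^F\langle\lambda^k,F\rangle(x_k)\Big\}.$$
If $X$ is Asplund and $F$ is Lipschitz near $\bar x$, this set is $\hat\partial\langle\lambda,F\rangle(\bar x)$. We study the following rules at $\bar x$.

**(S)** *Scalarization.* $(x^*,-\lambda)\in\hat N(\operatorname{gph}F,(\bar x,F(\bar x)))$ if and only if $x^*\in\partial^LF(\bar x;\lambda)$.

**(C)** *Chain rule.* For every locally Lipschitz $g:\mathbb R^n\to\mathbb R$,
$$\hat\partial(g\circ F)(\bar x)\subseteq\bigcup\big\{\partial^LF(\bar x;\lambda):\ \lambda\in\hat\partial g(F(\bar x))\big\}.$$

**(R)** *Regularity criterion.* If $0\in\partial^LF(\bar x;\lambda)$ only for $\lambda=0$, then $d_{F^{-1}(y)}(x)\le C|F(x)-y|$ for all $(x,y)$ near $(\bar x,F(\bar x))$.

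**(L)** *Multiplier rule.* Suppose that $\bar x$ locally minimizes $f_1$ subject to $f_i\le0$ for $2\le i\le l$ and $f_i=0$ for $i>l$. Then $0\in\partial^LF(\bar x;\lambda)$ for some $\lambda\ne0$ such that $\lambda_1,\dots,\lambda_l\ge0$ and $\lambda_if_i(\bar x)=0$ for $i\geq2$.

A *gauge* is a continuous increasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega^2$ is concave. A gauge is concave, and $\omega^2(r)/r$ is nonincreasing. Hence $\omega(ar)\le\sqrt a\,\omega(r)$ for $a\ge1$, and $\omega(r)\ge\omega(1)\sqrt r$ for $r\le1$. Our main examples are given for small $r$ by
$$\omega_*(r):=\sqrt{r\log\log(1/r)},\qquad\omega_\gamma(r):=\sqrt r\,\log^\gamma(1/r)\quad(\gamma\ge0).$$

We call $F$ *$\omega$-continuous* if $|F(x)-F(u)|\le C\omega(\|x-u\|)$ holds locally. We say that *the calculus holds for $\omega$ on $X$* if the four rules are valid for all $n$, all $\omega$-continuous $F$ and all $\bar x$. We say that it *fails* if a single $\omega$-continuous $F:X\to\mathbb R^2$ violates all four rules at one point.

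The space $X$ is *$q$-convex*, $2\le q<\infty$, if some equivalent norm has modulus of convexity at least $c\epsilon^q$, with $c>0$. Equivalently ([2], [21]), some equivalent norm and some $c>0$ satisfy
$$\Big\|\frac{x+y}2\Big\|^q+c\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2\qquad\text{for all }x,y.\tag{2.1}$$
In dimension at least two, no power smaller than $2$ is possible. Put
$$q_X:=\inf\{q:\ X\text{ is }q\text{-convex}\}\in[2,\infty].$$
By Pisier's theorem [20], $q_X<\infty$ if and only if $X$ is superreflexive, and then $X$ has Rademacher type greater than $1$. Closed subspaces of finite codimension in an infinite dimensional space have the same index as the space.

We shall also use Mazur's selection of subspaces. In an infinite dimensional space, choose finite dimensional subspaces $E_1,E_2,\dots$ successively, each inside a suitable finite codimensional subspace determined by the preceding ones. One can arrange in this way that
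$$\|x_k\|\le4\Big\|\sum_ix_i\Big\|\qquad\text{for every }k\text{ and every convergent series with }x_i\in E_i.\tag{2.2}$$

## 3. Normals to graphs of vector functions

In this section and the next, $X$ is an Asplund space and $\omega$ is a gauge satisfying one of the following conditions:

**(A)** $\liminf_{r\to0}\omega(r)/\omega_*(r)=0$;

**(B)** $X$ is $q$-convex and $\omega\le C\omega_{1/(2q)}$ near $0$.

**Theorem 3.1** *Assume (A) or (B). Let $F:X\to\mathbb R^n$ be $\omega$-continuous and let $h:X\to\mathbb R$ be continuous. Suppose that $h+|F-F(\bar x)|+\|\cdot-\bar x\|$ has a local minimum at $\bar x$. Then every neighborhood of $\bar x$ contains a point $x$ such that*
$$x^*\in\partial^F(h+\langle\lambda,F\rangle)(x)\qquad\text{for some }|\lambda|\le2,\ \|x^*\|\le5 .$$

*Proof.* By the fuzzy sum rule, it suffices to find points arbitrarily near $\bar x$ at which some $h_\lambda:=h+\langle\lambda,F\rangle$ with $|\lambda|\le2$ has slope at most $4$. Suppose that all these slopes exceed $4$ on a ball $B(\bar x,2T)$. Shrink $T$ and multiply $\omega$ by a constant. We may then assume that on this ball $h$ is bounded, the minimum property holds, and $|F(x)-F(u)|\le\omega(\|x-u\|)$.

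*Step 1: a random chain.* Let $x\in B(\bar x,T)$ and $0<r\le T$. For $|\lambda|\le2$ we have
$$\inf_{B(x,r)}h_\lambda\le h_\lambda(x)-4r,$$
since otherwise Ekeland's principle [7] gives an interior point of $B(x,r)$ with slope at most $4$. Let $D\subseteq\mathbb R\times\mathbb R^n$ be the convex hull of the points $(h(u)-h(x),F(u)-F(x))$, $u\in B(x,r)$. The minimax theorem gives $\inf_{(a,b)\in D}(a+2|b|)\le-4r$. So there is a finitely valued random point $\xi\in B(x,r)$ with
$$\mathbb Eh(\xi)-h(x)+2|\mathbb EF(\xi)-F(x)|\le-3r .$$

Take $N=2^J$ and $r=T/N$. Iterating, we obtain a chain $\xi_0=\bar x,\xi_1,\dots,\xi_N$ with steps of length at most $r$. Let $(\mathcal F_k)$ be its filtration, and put
$$Y_k:=F(\xi_k),\qquad b_k:=\mathbb E(Y_{k+1}-Y_k\mid\mathcal F_k),\qquad V:=\mathbb E\sum_k|b_k| .$$
Then $\mathbb Eh(\xi_N)-h(\bar x)+2V\le-3T$. The minimum property now yields
$$\mathbb E|Y_N-Y_0|\ge2T+2V.$$
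In particular, the martingale part $Y_N-Y_0-\sum b_k$ has expected norm at least $2T$. Its increments are orthogonal, and their second moments do not exceed those of $Y_{k+1}-Y_k$. Therefore
$$V\le\omega(T),\qquad\mathbb E\sum_k|Y_{k+1}-Y_k|^2\ge4T^2.\tag{3.1}$$

Extend the chain by $\xi_0$ for $k<0$ and by $\xi_N$ for $k>N$. Let $Z$ be $\mathcal F_a$-measurable, with $|Y_k-Z|\le\eta$ for $a\le k\le a+l$. Expanding $|Y_{k+1}-Z|^2-|Y_k-Z|^2$ and summing gives
$$\mathbb E\sum_{k=a}^{a+l-1}|Y_{k+1}-Y_k|^2\le\mathbb E|Y_{a+l}-Z|^2+2\eta\,\mathbb E\sum_{k=a}^{a+l-1}|b_k|.\tag{3.2}$$

*Step 2: the case (B).* For $0\le j\le J$, put $l=2^{J-j}$, $s=2^{-j}T$ and
$$v_{j,a}:=\frac{\xi_{a+l}-\xi_a}s,\qquad\beta_{j,a}:=\|v_{j,a}-v_{j,a-l}\|,\qquad\beta_j:=\frac1{2N}\sum_{a=-N}^{N-1}\mathbb E\beta_{j,a}.$$
Let $S_j:=\sum_{a\in\mathbb Z}\|v_{j,a}\|^q$, computed in the norm of (2.1). Since $v_{j-1,a-l}=\frac12(v_{j,a-l}+v_{j,a})$, we have $\sum_a\beta_{j,a}^q\le C(S_j-S_{j-1})$ for $j\ge1$. Also $S_J\le CN$. Hence
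$$\sum_{j=1}^J\beta_j^q\le C,\tag{3.3}$$
with $C$ independent of $J$.

Apply (3.2) with $Z=F(2\xi_a-\xi_{a-l})$ and $\eta=\omega(2s)$. Here $|Y_{a+l}-Z|\le\omega(s\beta_{j,a})$. Sum over $-N\le a<N$; each step of the chain is counted $l$ times. By (3.1) and the concavity of $\omega^2$,
$$4T^2\le2^{j+1}\omega^2(2^{-j}T\beta_j)+2\,\omega(2^{1-j}T)\,\omega(T).\tag{3.4}$$

Fix $\kappa>0$ and $j_0$. If $J$ is large, (3.3) and the divergence of the harmonic series give $j\in[j_0,J]$ with $\beta_j\le\kappa j^{-1/q}$. If $j_0$ is large in terms of $\kappa$ and $T$, condition (B) bounds the first term on the right of (3.4) by $CT\kappa$, with $C$ independent of $\kappa$. The second term tends to $0$ as $j_0\to\infty$. For small $\kappa$ this is a contradiction.

*Step 3: the case (A).* Interpolate the chain linearly, placing $\xi_k$ at time $kT/N$, and compose with $F$. The resulting random functions on $[0,T]$ start at $F(\bar x)$ and have modulus $\omega$. Their laws are carried by one compact subset of $C([0,T];\mathbb R^n)$. Let $Y$ have a subsequential limit of these laws as $J\to\infty$.

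Let $(t_i)$ be the uniform partition of mesh $s=2^{-j}T$. Use (3.2) with $Z=Y_a$ and pass to the limit:
$$4T^2\le\mathbb E\sum_i|Y(t_{i+1})-Y(t_i)|^2+2\,\omega(s)\,\omega(T).\tag{3.5}$$
Next let $(t_i)$ be any partition by dyadic multiples of $T$. Let $G_i$ be continuous $\mathbb R^n$-valued functions of the path up to time $t_i$, with $|G_i|\le1$. The bound on $V$ gives, in the limit,
$$\mathbb E\sum_i\langle G_i,Y(t_{i+1})-Y(t_i)\rangle\le\omega(T).$$
By density, this remains true for measurable $G_i$. Approximating the $t_i$ from the right, it remains true for all partitions and for the right continuous natural filtration.

Thus $Y$ is a bounded continuous quasimartingale. By [9], [23], $Y=Y(0)+M+A$, where $M$ is a continuous local martingale starting at $0$ and $A$ is continuous with integrable total variation. If $M=0$, the expectation in (3.5) is at most $\omega(s)\,\mathbb E\operatorname{Var}A$, and letting $s\to0$ gives a contradiction. It remains to show that $M=0$. We may argue one coordinate at a time.

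On an extension of the probability space, $M(t)=W(\langle M\rangle_t)$ for a Brownian motion $W$ [24, Chapter V]. For $u<\langle M\rangle_T$, put $\tau_u:=\inf\{t:\langle M\rangle_t>u\}$. The increasing function $u\mapsto\tau_u+\operatorname{Var}_{[0,\tau_u]}A$ has a finite derivative almost everywhere. At such a point $u$, the modulus of $Y$ gives a finite random constant $C_u$ with
$$|W(u+s)-W(u)|\le C_u\,\omega(s)\qquad\text{for all small }s>0.\tag{3.6}$$

By (A), choose $r_k\to0$ with $\omega^2(r_k)/r_k=o(\log\log(1/r_k))$. Let $I_k$ be the set of integers $j$ with $r_k\le2^{-j}\le\sqrt{r_k}$, and let $n_k$ be its cardinality. Then $\log n_k\sim\log\log(1/r_k)$. For fixed $u$, the variables
$$\zeta_j:=2^{j/2}\big(W(u+2^{1-j})-W(u+2^{-j})\big)$$
are independent standard Gaussians. Since $\omega^2(s)/s$ is nonincreasing, (3.6) implies $\max_{j\in I_k}\zeta_j^2=o(\log n_k)$. But $\mathbb P(\max_{j\in I_k}\zeta_j^2\le\log n_k)\to0$. So (3.6) has probability zero for each fixed $u$. By Fubini's theorem, $\langle M\rangle_T=0$ almost surely. □

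The telescoping estimate (3.3) is the one behind Markov convexity ([6], [15]). The gauge $\omega_*$ is that of the law of the iterated logarithm. It also corresponds to the exact variation of Brownian paths [25].

**Corollary 3.2** *Assume (A) or (B), and let $F$ be $\omega$-continuous. If $(x^*,-\lambda)\in N^F(\operatorname{gph}F,(x,F(x)))$, then there are $x_k\to x$, $\lambda^k\to\lambda$ and $x_k^*\in\partial^F\langle\lambda^k,F\rangle(x_k)$ with $\|x_k^*-x^*\|\to0$. Consequently, (S) holds at every point.*

*Proof.* For $\eta>0$, Theorem 3.1 applies at $x$ to $h:=(\langle\lambda,F\rangle-x^*)/\eta$. It gives $u\in B(x,\eta)$, $|\mu|\le2$ and $\|u^*\|\le5$ with
$$x^*+\eta u^*\in\partial^F\langle\lambda+\eta\mu,F\rangle(u).$$
This proves the first assertion. Taking limits gives one implication in (S). The other holds because $x^*\in\partial^F\langle\lambda,F\rangle(x)$ makes $(x^*,-\lambda)$ a Fréchet normal to the graph. □

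## 4. Subdifferential calculus and optimality conditions

**Theorem 4.1** *Let $X$ be an Asplund space and let $\omega$ satisfy (A) or (B). Then the calculus holds for $\omega$ on $X$.*

*Proof.* We derive the other rules from (S). Write $G:=\operatorname{gph}F$ and $\bar z:=(\bar x,F(\bar x))$.

For (C), let $\varphi(x,y):=g(y)+\delta_G(x,y)$, where $\delta_G$ is the indicator function. If $x^*\in\partial^F(g\circ F)(x)$, then $(x^*,0)\in\partial^F\varphi(x,F(x))$. So every $x^*\in\hat\partial(g\circ F)(\bar x)$ satisfies
$$(x^*,0)\in\hat\partial\varphi(\bar z)\subseteq\{0\}\times\hat\partial g(F(\bar x))+\hat N(G,\bar z),$$
by the sum rule with one Lipschitz term [19, Proposition 4.3]. Now apply (S).

For (R), recall that a closed graph mapping from an Asplund space into $\mathbb R^n$ is metrically regular around $\bar z$ if $(0,-\lambda)\in\hat N(G,\bar z)$ only for $\lambda=0$ [17, Theorem 4.18]. By (S), this is the hypothesis of (R).

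For (L), put $D:=\mathbb R\times(-\infty,0]^{l-1}\times\{0\}^{n-l}$. The set $X\times D$ is sequentially normally compact. If $(0,-\nu)\in\hat N(G,\bar z)$ for some nonzero $\nu\in\hat N(D,F(\bar x))$, take $\lambda=\nu$. Otherwise [19, Theorem 3.8] shows that $G$ and $X\times D$ satisfy the metric inequality, and that
$$\hat N(G\cap(X\times D),\bar z)\subseteq\hat N(G,\bar z)+\{0\}\times\hat N(D,F(\bar x)).$$
By optimality the left side contains $(0,-e_1)$. So $(0,-\lambda)\in\hat N(G,\bar z)$ for $\lambda=e_1+\nu$ and some $\nu\in\hat N(D,F(\bar x))$. In both cases $\lambda$ is nonzero and satisfies the sign and slackness conditions, and (S) concludes the proof. □

**Remark 4.2** Unlike [19, Theorems 4.1 and 5.1], these rules need no qualification condition and have no degenerate alternative. For example, let $\phi(t):=\operatorname{sgn}(t)\sqrt{|t|}$, and minimize $\phi(x_1)+x_2$ subject to $-\phi(x_1)\le0$. The origin is not a solution. It satisfies alternative (M1) of [19], because the two functions have opposite nonzero singular subgradients. The Lagrangian is $(\lambda_1-\lambda_2)\phi(x_1)+\lambda_1x_2$, so (L) rejects the origin.

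## 5. Counterexamples

We first build a model on a compact convex subset of $c_0$, and then transfer it to other spaces.

Put $\ell_j:=2\log(j+2)$ for $j\ge1$, so that $\ell_j\ge2$ and $\sum e^{-\ell_j}\le1$. Let $\Omega\subseteq c_0$ be the set of sequences $p=(p_j)$ of the form
$$p_j=2^{-j}\ell_j^{-1}(m-2^{-j}v_j),\qquad|m|\le1,\quad|v_j|\le3 .$$
The numbers $m=m(p)$ and $v_j=v_j(p)$ are determined by $p$. Thus $\Omega$ is compact and convex, and its topology is the product topology in these parameters. Write $\rho(p,p'):=\|p-p'\|_\infty$, and define
$$H(p):=\sum_j4^{-j}\ell_j^{-2}e^{-2\ell_j}\big(\cosh(\ell_jv_j)-1\big)\ \ge\ 0=H(0).$$

**Lemma 5.1** *(i) With $\rho=\rho(p,p')$,*
$$|m(p)-m(p')|\le C\omega_*(\rho),\qquad|H(p)-H(p')|\le C|m(p)-m(p')|+C\rho^{3/4}.$$

*(ii) The slope at $p$ of the function $H-|m+s|^{3/2}+\lambda m$ on $\Omega$ tends to $\infty$ as $(p,s)\to(0,0)$, uniformly in $\lambda\in\mathbb R$.*

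*Proof of (i).* For every $j$ we have $|m-m'|\le2^j\ell_j\rho+6\cdot2^{-j}$. For small $\rho$, choose $2^{-j}$ comparable to $\omega_*(\rho)$. Then $\ell_j\le C\log\log(1/\rho)$, and the first bound follows. Next, $|v_j-v_j'|\le2^j|m-m'|+\min\{6,4^j\ell_j\rho\}$. Therefore
$$|H(p)-H(p')|\le\sum_j4^{-j}\ell_j^{-1}e^{\ell_j}|v_j-v_j'|\le C|m-m'|+\sum_j(j+2)^2\min\{6\cdot4^{-j},\rho\}.$$
Now use $\min\{a,\rho\}\le a^{1/4}\rho^{3/4}$.

*Proof of (ii).* Call the function $G$ and fix $\Lambda\ge1$. Put $\alpha_j:=e^{-2\ell_j}\cosh(\ell_jv_j)$ and $\Sigma:=\sum_j\alpha_j\in[0,\infty]$.

*Case 1: $\Sigma>2\Lambda+1$.* The indices with $|v_j|<1$ contribute at most $1$. So there is a finite set $I$ of indices with $|v_j|\ge1$ such that $\sum_I\alpha_j>2\Lambda$. Keep $m$ fixed, and move each $v_j$, $j\in I$, towards $0$ by $4^j\ell_jt$. The point moves by $t$, and $G$ decreases at the initial rate
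$$\sum_Ie^{-2\ell_j}\sinh(\ell_j|v_j|)\ge\tfrac12\sum_I\alpha_j>\Lambda .$$

*Case 2: $\Sigma\le2\Lambda+1$.* Then $e^{\ell_j(|v_j|-2)}\le4\Lambda+2$. So $|v_j|\le5/2$ for all $j$ beyond an index depending only on $\Lambda$. If $p$ is close to $0$, this holds for all $j$.

Take $k$ large and put $a:=2^{-k}/\ell_k$. Define $p^\pm\in\Omega$ by replacing $m$ with $m\pm a$, and $v_j$ with $v_j\pm2^ja$ for $j\le k$. The coordinates $p_j$ with $j\le k$ do not change, so $0<\rho(p^\pm,p)\le a^2$. Since $\ell_j2^ja\le1$ for $j\le k$,
$$\frac{H(p^+)+H(p^-)}2-H(p)=\sum_{j\le k}4^{-j}\ell_j^{-2}\alpha_j\big(\cosh(\ell_j2^ja)-1\big)\le\Sigma a^2 .$$
The function $|t|^{3/2}-(3\Lambda+1)t^2$ is convex near $0$. Hence, for small $m$, $s$ and $a$, the mean of $G(p^\pm)$ is at most $G(p)-\Lambda a^2$. Letting $k\to\infty$ shows that the slope is at least $\Lambda$. □

An *$\omega$-lifting* of $\Omega$ in a Banach space is a compact set $K\ni0$, together with a continuous map $\pi:K\to\Omega$ with $\pi(0)=0$, such that:

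(a) for $x\in K$ near $0$ and $p\in\Omega$ near $\pi(x)$, there is $x'\in K$ with $\pi(x')=p$ and $\|x'-x\|\le C\rho(p,\pi(x))$;

(b) $m\circ\pi$ and $H\circ\pi$ have modulus of continuity $C\omega$.

**Proposition 5.2** *Let $X$ be an Asplund space. If a closed subspace $X_0$ of codimension two contains an $\omega$-lifting of $\Omega$, then the calculus fails for $\omega$ on $X$.*

*Proof.* Multiply $\omega$ by the constant in (b). For $x\in X_0$, put
$$\tilde m(x):=\min_{u\in K}\big(m(\pi(u))+\omega(\|x-u\|)\big),$$
and define $\tilde H\ge0$ from $H$ in the same way. These functions have modulus $\omega$ and extend $m\circ\pi$ and $H\circ\pi$. Identify $X$ with $X_0\times\mathbb R^2$, and set
$$f_2(x,s,s'):=\tilde m(x)+s,\qquad f_1(x,s,s'):=\tilde H(x)+4\omega(d_K(x))+|s'|-|f_2(x,s,s')|^{3/2}.$$
Then $F=(f_1,f_2)$ is $\omega$-continuous, $F(0)=0$, and
$$f_1+|f_2|^{3/2}\ge0.\tag{5.1}$$

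We claim that the slope of $f_1+\lambda f_2$ in the variable $x$ tends to $\infty$ at the origin, uniformly for $|\lambda|\le1$. For $x\in K$ this follows from (a) and Lemma 5.1(ii).

Let $d:=d_K(x)>0$, and move $x$ by $t<d$ towards a nearest point of $K$. Put $\Delta:=\omega(d)-\omega(d-t)$. By concavity each $\omega(\|x-u\|)$, $u\in K$, changes by at most $\Delta$, and so do $\tilde m$ and $\tilde H$. The term $4\omega(d_K)$ decreases by $4\Delta$. The function $|\cdot|^{3/2}$ is $1$-Lipschitz near $0$. Hence $f_1+\lambda f_2$ decreases by at least $\Delta$. Its slope is therefore at least the left derivative of $\omega$ at $d$, which tends to $\infty$ as $d\to0$. The claim is proved.

Suppose that $0\in\partial^LF(0;\lambda)$, with defining sequences $x_k$, $\lambda^k$, $x_k^*$. The $s$-component of $x_k^*$ is a partial derivative which tends to $\lambda_2$. So $\lambda_2=0$. If $\lambda_1<0$, then $s'\ne0$ at $x_k$ for large $k$, and the $s'$-component of $x_k^*$ has absolute value $|\lambda_1^k|\not\to0$. If $\lambda_1>0$, the claim gives $\|x_k^*\|\to\infty$. Both conclusions contradict the weak* convergence of $x_k^*$ to $0$. Thus
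$$0\notin\partial^LF(0;\lambda)\qquad\text{for every }\lambda\ne0 .$$

By (5.1), rule (C) fails for $g(y)=y_1+|y_2|^{3/2}$. Hence (S) fails too, since it implies (C). Rule (R) fails because $F$ omits the values $(-t,0)$, $t>0$. Rule (L) fails because $0$ minimizes $f_1$ subject to $f_2=0$. □

To construct liftings, we let a point of $X$ record information about a path in $\Omega$. Let $\Gamma$ be the compact set of $1$-Lipschitz paths $w:(-\infty,1]\to\Omega$ that vanish on $(-\infty,0]$. An *observation* consists of a time $s\le1$ and a finite cover of $\Omega$ by closed sets, labelled by letters. Given countably many observations, a *code* $c$ of $w$ selects for each of them a letter whose set contains $w(s)$. The triples $(t,w,c)$ with $t\in[0,1]$ form a compact space.

**Lemma 5.3** *Let $\Phi(t,w,c)\in X$ be continuous, and Lipschitz in $t$ uniformly in $(w,c)$. Suppose that it depends only on $t$, $w(t)$ and the letters observed at times $s\le t$. Suppose that whenever $d:=\|\Phi(t,w,c)-\Phi(t',w',c')\|$ is small, the points $p=w(t)$ and $p'=w'(t')$ satisfy*
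$$|t-t'|\le Cd,\qquad|m(p)-m(p')|+|H(p)-H(p')|\le C\omega(d),$$
*and that $p=p'$ if $d=0$. Then $X$ contains an $\omega$-lifting of $\Omega$.*

*Proof.* Translate $\Phi$ so that it vanishes at some triple with $t=0$. Let $K$ be its range, and put $\pi(\Phi(t,w,c)):=w(t)$. This map is well defined, and it is continuous by compactness. Property (b) follows because $m$ and $H$ are bounded.

For (a), let $x=\Phi(t,w,c)$ be near $0$, so that $t\le1/2$, and let $r:=\rho(p,w(t))\le1/2$. Let $w'$ follow $w$ until time $t$, go straight to $p$ at unit speed, and then stop. Choose a code $c'$ of $w'$ that agrees with $c$ up to time $t$. Then $\Phi(t,w',c')=x$, and $x':=\Phi(t+r,w',c')$ is the required point. □

The next proof combines Bourgain's embedding of trees [6] with a decomposition into blocks, as in [3]. Trees were used to lift paths in [12].

**Proposition 5.4** *If $X$ is not superreflexive and $\omega(r)/\omega_*(r)\to\infty$ as $r\to0$, then $X$ contains an $\omega$-lifting of $\Omega$.*

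*Proof.* Let $Y$ be a closed subspace of finite codimension. By James's theorem ([11], [21]), for each $n$ there are $x_1,\dots,x_n\in B_Y$ and $x_1^*,\dots,x_n^*\in B_{Y^*}$ such that $\langle x_i^*,x_j\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$.

Take a finite rooted metric tree and number its edges in depth first order. Map a point $z$ of the tree to $\iota(z):=\sum a_ix_i$, where $a_i$ is the length of the part of edge $i$ between the root and $z$. This map is $1$-Lipschitz. Let two points lie at distances $a$ and $a'$ from their last common ancestor. All edges of one branch precede all edges of the other; say the branch of length $a'$ comes last. Two of the functionals then show that $|a-a'|/2$ and $a'/2$ are at most the distance between the images. Thus
$$\operatorname{dist}(z,z')\le6\|\iota(z)-\iota(z')\|.$$

Choose reciprocals of integers $\delta_k\downarrow0$ such that $\omega\ge2^k\omega_*$ on $[0,\delta_k]$. Choose a finite $\delta_k$-net of $\Omega$. At each time $i\delta_k\in[0,1)$, observe a net point within $\delta_k$ of $w(i\delta_k)$.

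The words of length at most $1/\delta_k$ in this alphabet form a finite tree. Give its edges length $\delta_k$, and embed it by $\iota_k$ in a subspace $E_k$, in such a way that (2.2) holds. A code $c$ defines a branch of this tree. Let $z_k(t,c)$ be the point of that branch at height $t$, and put
$$\Phi(t,w,c):=\sum_{k\ge1}2^{-k}\iota_k(z_k(t,c)).$$
This map has the continuity, Lipschitz and dependence properties of Lemma 5.3.

For two triples whose images are at distance $d$, the distance in the $k$-th tree is at most $24\cdot2^kd$. In particular $|t-t'|\le48d$. Let $s$ be the height of the last common ancestor. Either $s=0$, or the codes share a letter observed in $[s-\delta_k,s)$. In both cases $\rho(w(s),w'(s))\le4\delta_k$. Hence
$$\rho(w(t),w'(t'))\le24\cdot2^kd+4\delta_k\qquad\text{for all }k .$$
This distance vanishes if $d=0$. If $\delta_{k+1}<d\le\delta_k$, it is at most $64\cdot2^kd$, and
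$$\omega_*(64\cdot2^kd)\le8\cdot2^{k/2}\omega_*(d)\le8\omega(d).$$
Lemmas 5.1(i) and 5.3 complete the proof. □

In a superreflexive space, the trees must be replaced by martingales whose size is governed by $q_X$. The next lemma provides them. It is close to results of Pisier [20] and Raja [22]. We give a proof, because we need long steps on every branch and polynomial branching.

**Lemma 5.5** *Let $X$ be infinite dimensional with $q:=q_X<\infty$. There are $c\in(0,1)$ and $\kappa_0$ with the following property. For every closed subspace $Y$ of finite codimension and all integers $n\ge2$, $P\ge n^{\kappa_0}$, there are finite sets $V_0=\{0\},V_1,\dots,V_n\subseteq B_Y$ such that each $x\in V_{i-1}$ can be written*
$$x=\frac1P\sum_{b=1}^Py_b,\qquad y_b\pm d_b\in V_i,\qquad\|d_b\|\ge cn^{-1/q}.\tag{5.2}$$

*Proof.* A *walk* is a finite sequence $f_k=f_{k-1}+\sigma_kd_k$, where $f_0$ is constant, the $\sigma_k$ are independent symmetric signs, and $d_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$.

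For $0<\epsilon\le1$ and $x\in B_Y$, consider the walks in $B_Y$ that start at $x$. Let $u_\epsilon(x)$ be the supremum of their expected numbers of steps of length at least $\epsilon$. Put $N(\epsilon):=\sup u_\epsilon\ge1$. This number is finite by (2.1), applied with any exponent larger than $q$. The function $u_\epsilon$ is even, and concatenation of walks gives
$$u_\epsilon(x)\ge\tfrac12\big(u_\epsilon(x+d)+u_\epsilon(x-d)\big)+\mathbf 1_{\{\|d\|\ge\epsilon\}}\qquad(x\pm d\in B_Y).\tag{5.3}$$

*Step 1: if $N(\epsilon)\le C\epsilon^{-\alpha}$ for all $\epsilon$, then $\alpha\ge q$.* Take $\beta>\alpha$. The function $u:=\sum_{k\ge0}2^{-k\beta}u_{2^{-k}}$ is bounded, even and midpoint concave. So $g:=u(0)-u+\|\cdot\|$ is convex and Lipschitz on $\frac12B_Y$, with $g(0)=0$ and $g\ge\|\cdot\|$. As in [4], the sublevel set $D:=\{g\le1/4\}$ is the unit ball of an equivalent norm.

For $x,y\in D$, (5.3) gives $g(\frac{x+y}2)\le\frac14-(\|x-y\|/4)^\beta$. Thus $D$ contains the ball of radius $\|x-y\|^\beta/C$ about the midpoint. The new norm has modulus of convexity of power type $\beta$, and so $\beta\ge q_Y=q$.

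*Step 2: $N(\epsilon\delta)\le11N(\epsilon/4)N(\delta/4)$ for $\epsilon,\delta\in(0,1]$.* Consider a walk in $B_Y$. Call a step *big* if its length is at least $\delta$. The expected number of big steps is at most $N(\delta)$.

Divide the other steps into consecutive rounds. A round ends when the walk reaches distance at least $\delta$ from the point where the round began; call this an *exit*. It also ends when the next step is big, or when the walk is over. These are stopping times. During a round the walk stays in a ball of radius $2\delta$. So the conditional expected number of its steps of length at least $\epsilon\delta$ is at most $N(\epsilon/2)$.

Condition on the beginning of a round at $x$. Let $\xi$ be its total displacement and $\xi'$ an independent copy. Then $\mathbb E\xi=0$ and $\|\xi\|\le2\delta$. For a value $a$ of $\xi$ with $\|a\|\ge\delta$,
$$\delta\le\mathbb E\|a-\xi'\|\le\delta/2+4\delta\,\mathbb P(\|a-\xi'\|\ge\delta/2).$$
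Hence $\mathbb P(\|\xi-\xi'\|\ge\delta/2)\ge\mathbb P(\text{exit})/8$. Jensen's inequality for dyadic weights and (5.3) give
$$u_{\delta/4}(x)\ge\mathbb E\,u_{\delta/4}\Big(x+\frac{\xi+\xi'}2\Big)\ge\mathbb E\,u_{\delta/4}(x+\xi)+\frac{\mathbb P(\text{exit})}8 .$$
Since $u_{\delta/4}(f_k)$ is a nonnegative supermartingale, the expected number of exits is at most $8N(\delta/4)$. Every round but the last ends with an exit or is followed by a big step. Therefore
$$N(\epsilon\delta)\le N(\delta)+N(\epsilon/2)\big(1+N(\delta)+8N(\delta/4)\big)\le11N(\epsilon/4)N(\delta/4).$$

*Step 3: many long steps with positive probability.* By Step 2, the nonincreasing function $\tilde N(\epsilon):=11N(\epsilon/16)$ is submultiplicative. If $\tilde N(\epsilon_0)=\epsilon_0^{-\alpha}$ for some $\epsilon_0<1$, then $\tilde N(\epsilon)\le C\epsilon^{-\alpha}$ for all $\epsilon$, and Step 1 gives $\alpha\ge q$. So $\tilde N(\epsilon)\ge\epsilon^{-q}$ on $(0,1)$.

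From now on let $\epsilon:=(44n)^{-1/q}/16$, so that $N:=N(\epsilon)\ge4n$. Choose a walk whose number $S$ of steps of length at least $\epsilon$ satisfies $\mathbb ES\ge N/2$. At any time, the conditional expectation of the number of such steps still to come is at most $N$. Hence $\mathbb ES^2\le2N\,\mathbb ES$. The Paley–Zygmund inequality gives $\mathbb P(S\ge n)\ge1/16$. After translation, the walk starts at $0$ and stays in $2B_Y$. This conclusion holds, with the same $\epsilon$, in every closed subspace of finite codimension.

*Step 4: many long steps on every branch.* Call a step *long* if its length is at least $\epsilon/2$. We show by induction on $i\le n$ that every $x\in3B_Y$ starts a walk in $50B_Y$ with at least $i$ long steps on every branch. The case $i=0$ is trivial.

Choose a unit functional norming $x$, and take the walk $(f_k)$ of Step 3 in its kernel. For $d$ in this kernel, $\|d+tx\|\ge\|d\|/2$ for all real $t$. Let $G:=\{S\ge n\}$, and consider the walk
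$$f_k+\frac{\mathbb P(G\mid\sigma_1,\dots,\sigma_k)}{\mathbb P(G)}\,x .$$
It starts at $x$ and stays in $50B_Y$. On $G$ it has at least $n$ long steps. Outside $G$ it ends in $2B_Y$. There we append a step of length $1$ and use the induction hypothesis.

*Step 5: branching.* Let $A_i$ be the set of starting points of walks in $50B_Y$ with at least $n-i$ long steps on every branch. Thus $0\in A_0$. For $x\in A_{i-1}$, stop such a walk just before its first long step. This gives $x=\mathbb Ey$, with $y\pm d\in A_i$ and $\|d\|\ge\epsilon/2$.

We now use Maurey's sampling argument. Since $X$ has type greater than $1$, the average of $P$ independent copies of $y$ is at expected distance at most $CP^{-\vartheta}$ from $x$. Here $C$ and $\vartheta>0$ depend only on $X$. For a suitable $\kappa_0$ this distance is at most $1/n$.

Choose a sample with error at most $1/n$, and translate it to remove the error. We find that every point of $A_{i-1}+\frac{i-1}nB_Y$ is the average of $P$ points $y_b$ with $y_b\pm d_b\in A_i+\frac inB_Y$ and $\|d_b\|\ge\epsilon/2$. Start from $0$, keep the finitely many points so obtained, and divide by $51$. □

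We next turn these sets into curves that carry one sign at each of many scales. The curves are modelled on the diamond and Laakso graphs used in [13], [16].

Take the sets of Lemma 5.5, and put $\epsilon:=cn^{-1/q}$. Assume that $P$ is a power of two with $P\ge\max\{n,12/\epsilon\}$, and define $\nu$ by $2^\nu=2P^2$. Fix a shift $\theta\in\{0,\frac13,\frac23\}$. The *slots of order $j$* are the intervals
$$[a2^{-j}-\theta,\ (a+1)2^{-j}-\theta),\qquad a=0,1,2,\dots$$
Let $I_j(t)$ be the slot of order $j$ containing $t$, and let $\Delta_j(t)$ be the distance from $t$ to its nearer endpoint.

Fix orders $\nu\le j_1<\dots<j_L$ with common difference $\nu$ and $L\le n$. For an assignment $\sigma$ of signs to the slots of these orders, put
$$\tau_i^\sigma(t):=\sigma(I_{j_i}(t))\,\Delta_{j_i}(t)/n .$$
These functions are $(1/n)$-Lipschitz.

**Lemma 5.6** *There are $1$-Lipschitz curves $z^\sigma:[0,1]\to\operatorname{span}\bigcup_iV_i$, bounded by $2$, with the following properties.*

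*(i) $z^\sigma(t)$ depends only on $t$ and the signs of the slots containing $t$.*

*(ii) Let $j=j_i$, and suppose that $\Delta_j(t)\ge2^{-j}/6$ and $\Delta_{j-\nu}(t)\ge2^{\nu-j}/6$. If $\|z^\sigma(t)-z^{\sigma'}(t)\|$ and all $|\tau_h^\sigma(t)-\tau_h^{\sigma'}(t)|$ are less than $\epsilon2^{-j}/6$, then $\sigma(I_j(t))=\sigma'(I_j(t))$.*

*Proof.* Fix one decomposition (5.2) for each $i$ and each $x\in V_{i-1}$. Group the slots of each order into consecutive *cycles* of $P$ slots. Half a slot of order $j_{i-1}$ consists of $P$ cycles of order $j_i$.

Define step functions $g_i$ with values in $V_i$, starting from $g_0=0$. On a cycle of order $j_i$, the function $g_{i-1}$ has a constant value $x$. On the $b$-th slot $I$ of this cycle, let $g_i$ be $y_b+\sigma(I)d_b$ on the first half and $y_b-\sigma(I)d_b$ on the second. Put $z_i(t):=\int_{-\theta}^tg_i$ and $z^\sigma:=z_L$.

The functions $g_i$ and $g_{i-1}$ have the same integral over each cycle of order $j_i$. So for $i<L$, the curves $z^\sigma$ and $z_i$ agree at the endpoints of the cycles of order $j_{i+1}$. Hence
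$$\|z^\sigma(t)-z_i(t)\|\le2^{-j_i}/P\qquad(1\le i\le L).\tag{5.4}$$
Suppose that $t$ lies in the $b$-th slot $I$ of a cycle of order $j_i$ that starts at $t_0$. Then
$$z_i(t)=z_{i-1}(t)-(t-t_0)g_{i-1}(t)+2^{-j_i}\sum_{b'<b}y_{b'}+(t-\min I)\,y_b+\sigma(I)\,\Delta_{j_i}(t)\,d_b.\tag{5.5}$$
By induction, $g_i(t)$ and $z_i(t)$ depend only on $t$ and the signs of $I_{j_1}(t),\dots,I_{j_i}(t)$. This proves (i).

For (ii), let $h<i$. Different signs on $I_{j_h}(t)$ would make the values of $\tau_h$ differ by at least $2^{\nu-j}/(3n)>\epsilon2^{-j}/6$. So these signs agree. If the signs on $I_j(t)$ were different, (5.4) and (5.5) would give
$$\|z^\sigma(t)-z^{\sigma'}(t)\|\ge2^{-j}(\epsilon/3-2/P)\ge\epsilon2^{-j}/6,$$
a contradiction. □

We call the system $(z^\sigma,\tau_1^\sigma,\dots,\tau_L^\sigma)$ a *channel*. As in Assouad's embedding method [1], a small amount of information at each scale will suffice to recover $m$.

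**Proposition 5.7** *If $X$ is infinite dimensional, $q:=q_X<\infty$ and $\gamma>1/(2q)$, then $X$ contains an $\omega_\gamma$-lifting of $\Omega$.*

*Proof.* For $k\ge1$, put $n=2^k$, $\epsilon_k=c2^{-k/q}$ and $P=2^{\kappa k}$. The integer $\kappa$ is chosen so large that Lemmas 5.5 and 5.6 apply for all $k$. Then $\nu=2\kappa k+1$. We use only $k\ge k_0$, where $k_0$ is such that $\nu\le2^k$ in this range.

*The observations.* Let $2^k\le j<2^{k+1}$. For each of the three shifts, and each slot $I$ of order $j$ with left endpoint $s_I\le1$, observe an integer $c_I$ such that
$$|m(w(s_I))-c_I2^{-j/2}|\le2^{-j/2}.\tag{5.6}$$

*The map $\Phi$.* Split the orders in $[2^k,2^{k+1})$ into $\nu$ residue classes modulo $\nu$. For each shift, each class and each $b\in\{1,\dots,3k\}$, take one channel. Its sign on a slot $I$ is given by the $b$-th binary digit of $c_I$ modulo $2^{3k}$. For each $k$ this makes $9k\nu\le Ck^2$ channels.

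Let $\Phi(t,w,c)$ be the sum of the following components:

- the number $t$;
- the numbers $j^{-2}w(t)_j$, $j\ge1$;
- for each channel with index $k$, the vector $k^{-4}z^\sigma(t)$ and the numbers $k^{-4}\tau_i^\sigma(t)$.

Each number is multiplied by a unit vector, and each component lies in its own finite dimensional subspace. By Lemma 5.5, these subspaces can be chosen so that (2.2) holds. The bounds and the Lipschitz constants in $t$ of the components are summable. So $\Phi$ has the continuity, Lipschitz and dependence properties of Lemma 5.3.

*A rough estimate.* Let the images of two triples be at a small distance $d$, and write $p=w(t)$, $p'=w'(t')$. By (2.2),
$$|t-t'|\le4d,\qquad|p_j-p_j'|\le\min\{4j^2d,\ C2^{-j}\}.$$
So $p=p'$ if $d=0$. For $d>0$ we get
$$\rho(p,p')\le Cd\log^2(1/d).\tag{5.7}$$
Moreover, in each channel with index $k$, the outputs of the two codes at the *same* time $t$ differ by at most $4k^4d+4d\le8k^4d$.

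*The sharp estimate.* Let $j$ be the largest integer with $8k^4d<\epsilon_k2^{-j}/6$, where $k=\lfloor\log_2j\rfloor$. Then
$$d\le2^{-j}\le Cd\,j^{1/q}\log^4j,\tag{5.8}$$
and $j$ is comparable to $\log(1/d)$.

For each order $h\ge0$, slot endpoints belonging to different shifts are at least $2^{-h}/3$ apart. So $\Delta_h(t)<2^{-h}/6$ for at most one shift. Hence one of the three shifts satisfies both conditions on $\Delta$ in Lemma 5.6(ii). For that shift and $I:=I_j(t)$, the lemma gives
$$c_I\equiv c_I'\pmod{2^{3k}}.$$

By Lemma 5.1(i) and (5.6), the numbers $c_I2^{-j/2}$ and $c_I'2^{-j/2}$ are within $C\omega_*(2^{-j})$ of $m(p)$ and $m(p')$, respectively. By (5.7) and (5.8), $|m(p)-m(p')|\le Cj^22^{-j/2}$. Thus $|c_I-c_I'|\le Cj^2<2^{3k}$ for small $d$, and so $c_I=c_I'$. It follows that
$$|m(p)-m(p')|\le C\omega_*(2^{-j})\le C\sqrt d\;j^{1/(2q)}\log^{5/2}j\le C\omega_\gamma(d).$$
Lemma 5.1(i) and (5.7) give the same bound for $|H(p)-H(p')|$. Now apply Lemma 5.3. □

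## 6. Characterizations

We begin with the gauges that work in all Asplund spaces.

**Theorem 6.1** *For a gauge $\omega$, the following assertions are equivalent:*

*1) $\liminf_{r\to0}\omega(r)/\sqrt{r\log\log(1/r)}=0$;*

*2) the calculus holds for $\omega$ on every Asplund space;*

*3) the calculus holds for $\omega$ on $c_0$.*

*If 1) is false, the calculus fails for $\omega$ on every Asplund space that contains an isomorphic copy of $c_0$.*

*Proof.* Theorem 4.1 gives 1) ⇒ 2), and 2) ⇒ 3) is clear. Suppose that 1) is false, so that $\omega_*\le C\omega$ near $0$. If $X$ contains $c_0$, so does every closed subspace of codimension two. By Lemma 5.1(i), the image of $\Omega$ under an isomorphic embedding is an $\omega$-lifting. Proposition 5.2 gives the last assertion, and with it 3) ⇒ 1). □

Just above this threshold, the calculus singles out the superreflexive spaces.

**Theorem 6.2** *For an Asplund space $X$, the following assertions are equivalent:*

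*1) $X$ is superreflexive;*

*2) the calculus holds on $X$ for $\sqrt r\log^\gamma(1/r)$, for some $\gamma>0$;*

*3) the calculus holds on $X$ for $\sqrt r\,\log\log(1/r)$;*

*4) for some gauge $\omega$ with $\omega/\omega_*\to\infty$, at least one of the rules (S), (C), (R), (L) is valid for all $\omega$-continuous $F:X\to\mathbb R^2$.*

*Proof.* The implication 1) ⇒ 2) follows from Pisier's theorem and Theorem 4.1. The implications 2) ⇒ 3) ⇒ 4) are immediate. If $X$ is not superreflexive, neither is a closed subspace of codimension two. Propositions 5.4 and 5.2 then show that 4) is false. □

Finally, the calculus determines the index $q_X$.

**Theorem 6.3** *Let $X$ be an infinite dimensional Asplund space, let $\gamma\ge0$, and put $1/\infty:=0$.*

*1) The calculus holds on $X$ for $\sqrt r\log^\gamma(1/r)$ if $\gamma=0$ or $\gamma<1/(2q_X)$. It also holds for $\gamma=1/(2q_X)$ if $X$ is $q_X$-convex.*

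*2) It fails if $\gamma>1/(2q_X)$.*

*Proof.* If $\gamma=0$, condition (A) holds. In the other cases of 1), $X$ is $q$-convex for some $q\le1/(2\gamma)$, so (B) holds. Theorem 4.1 therefore gives 1).

For 2), take a closed subspace $X_0$ of codimension two, so that $q_{X_0}=q_X$. It contains an $\omega_\gamma$-lifting of $\Omega$, by Proposition 5.4 if $q_X=\infty$ and by Proposition 5.7 otherwise. Proposition 5.2 completes the proof. □

For $1<p<\infty$, the spaces $L^p[0,1]$ and $\ell_p$ have index $\max\{2,p\}$, and the infimum is attained. This gives a complete answer for them on the logarithmic scale.

**Corollary 6.4** *Let $1<p<\infty$ and $\gamma\ge0$. On $L^p[0,1]$ and on $\ell_p$, each of the rules (S), (C), (R), (L) is valid for all $\omega_\gamma$-continuous data if and only if*
$$\gamma\le\frac1{2\max\{2,p\}}.$$

**Remark 6.5** Every infinite dimensional Asplund space has $q_X\ge2$. Theorem 6.3 therefore shows that the representation of Ngai and Théra, valid for one continuous function, does not extend to pairs of continuous functions in any such space. Two points are not settled here. One is the endpoint $\gamma=1/(2q_X)$ when $q_X$ is finite and the infimum defining it is not attained. The other is sharpness in finite dimensions, where Theorem 4.1 gives the calculus for $\gamma\le1/4$.
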